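\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\begin{center}
{\Large\bf P-Matrix Recognition and LCP in Order $n+o(n)$\\[0.1cm]
Are as Hard as Satisfiability\\[0.2cm]
with $n$ Variables and $n^{2-\epsilon}$ Clauses}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\noindent
{\bf Abstract:}
A Linear Complementarity Problem (LCP) of order $\ell$ can be written with $\ell$ binary variables, and lift-and-project methods convexify it in $\ell$ iterations. Its solvability, and the P-property of its matrix, can both be decided by enumerating $2^\ell$ index sets. We show that lowering the base $2$ for either problem would lower it for the satisfiability of CNF formulas with $n$ variables and $n^\gamma$ clauses of unrestricted width, for every $\gamma<2$. This holds even if the symmetric part of the matrix has at most one negative eigenvalue. The reason is a converse to the 0-1 formulation. For every $\gamma<2$ there is a $\delta>0$ such that any $n^\gamma$ constraints on $n$ binary variables, each a branching program of size at most $n^\delta$, can be encoded in polynomial time in order $n+o(n)$ in two ways. One is a matrix which is a P-matrix exactly when the constraints are unsatisfiable. The other is an LCP whose solutions correspond bijectively to the satisfying assignments.

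\section{Introduction, 0-1 formulations and complete enumeration}

Let $M\in\R^{\ell\times\ell}$ and $q\in\R^\ell$ be rational, and consider
\[
\mbox{(LCP)}\qquad \mbox{Find $x,s$ such that}\quad s=Mx+q,\quad x\ge0,\quad s\ge0,\quad x^Ts=0.
\]
Much of the theory of this problem, as presented in the book \cite{CPS}, grows out of two questions. Does a solution exist? Is there exactly one solution for every $q$? The second answer is yes iff $M$ is a \emph{P-matrix}, that is, all its principal minors are positive. (If they are nonnegative, $M$ is a \emph{P$_0$-matrix}.) Both questions can be settled in time $2^\ell L^{O(1)}$, where $L$ is the input length: for each subset of the indices, we solve a linear program or evaluate a determinant. Tsatsomeros and Li \cite{TL} organized the P-matrix test so that it takes $O(2^\ell)$ arithmetic operations.

Pardalos and Rosen \cite{PR} wrote (LCP) as a mixed integer program with $\ell$ binary variables. Kojima and Tun\c{c}el \cite{KT} proved that their Successive Convex Relaxation Methods (SCRMs) reach the convex hull of this formulation in $\ell$ iterations, as do the procedures of Balas \cite{Balas} and of Lov\'asz and Schrijver \cite{LS}. They then studied smaller formulations which use the complementarity structure directly. The bound $\ell$ is the depth of the complete enumeration tree. Since an LCP has only $\ell$ equations and no side constraints, it looks like a very special 0-1 problem, and one may hope that some method beats enumeration by an exponential factor.

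We show that LCP is much less special than it looks. Almost quadratically many side constraints can be absorbed into the matrix at a negligible cost in its order, and this can be done for the P-property as well as for solvability.

A \emph{branching program} is an acyclic decision diagram. Each decision node tests one 0-1 variable and has one outgoing arc for each outcome, and the two terminal nodes are ``accept'' and ``reject''. Its size is the number of decision nodes. For example, a clause with $w$ literals is a branching program of size $w$. A \emph{$(\gamma,\delta)$-instance} $\Phi$ is a list of at most $n^\gamma$ branching programs, each of size at most $n^\delta$, in the variables $z\in\{0,1\}^n$. A vector $z$ \emph{satisfies} $\Phi$ if all the programs accept it.

\begin{theorem}\label{thm:P}
Let $1<\gamma<2$ and let $\delta>0$ be sufficiently small in terms of $\gamma$. Given a $(\gamma,\delta)$-instance $\Phi$, one can compute in polynomial time a rational matrix $M$ of order $n+O(n^{1-\delta})$ such that
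\begin{itemize}
\item[(i)] if $\Phi$ is unsatisfiable, then $M$ is a P-matrix;
\item[(ii)] if $\Phi$ is satisfiable, then $M$ has a negative principal minor;
\item[(iii)] $M+M^T$ has exactly one negative eigenvalue.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:LCP}
Let $\gamma$ and $\delta$ be as above. Given a $(\gamma,\delta)$-instance $\Phi$, one can compute in polynomial time an LCP of order $n+O(n^{1-\delta})$ such that the rule
\[
z_i=1 \iff x_i>0\qquad (i=1,\ldots,n)
\]
is a bijection from its solutions to the vectors satisfying $\Phi$. If all the programs of $\Phi$ are clauses, we can also require that $M+M^T$ have at most one negative eigenvalue.
\end{theorem}

One negative eigenvalue is the least possible departure from convexity. With none, $M$ is a P$_0$-matrix and (LCP) is a convex quadratic program. The two theorems have the following consequence, in which the width of the clauses is unrestricted.

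\begin{corollary}\label{cor:main}
Let $\beta\ge0$. Suppose that one of the following problems can be solved in time $2^{\beta\ell}L^{O(1)}$ for the matrices $M$ of order $\ell$ such that $M+M^T$ has at most one negative eigenvalue:
\begin{itemize}
\item[(a)] deciding whether $M\in\mathcal C$, where $\mathcal C$ is any fixed class of P$_0$-matrices containing all P-matrices (for instance the P-, P$_0$- or sufficient matrices);
\item[(b)] deciding whether (LCP) has a solution.
\end{itemize}
Then, for every $\gamma<2$, the satisfiability of CNF formulas with $n$ variables and at most $n^\gamma$ clauses can be decided in time $2^{\beta n+o(n)}$.
\end{corollary}

These statements are unconditional. To read them as lower bounds we need an assumption.

\begin{hypothesis}\label{hyp}
For every $\beta<1$ there is a $\gamma<2$ such that the satisfiability of CNF formulas with $n$ variables and at most $n^\gamma$ clauses cannot be decided in time $O(2^{\beta n})$.
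\end{hypothesis}

Under Hypothesis \ref{hyp}, the base $2$ of complete enumeration is optimal for recognizing P-matrices, for recognizing P$_0$-matrices and for solving LCPs.

The number of clauses is essential here. The traditional assumption would be the Strong Exponential Time Hypothesis \cite{IP}, but two manuscripts of October 2026 give $2^{o(n)}$ algorithms for every fixed clause width; see the account in \cite{KPSXZ}. A reduction from formulas of bounded width, or with $O(n)$ clauses, is therefore no longer evidence that exponential time is needed. For $m$ clauses of arbitrary width, the algorithms of \cite{Schuler,CIP} take time $2^{n-n/O(\log(m/n))}$ up to a polynomial factor. This is $2^{n-o(n)}$ when $m=n^\gamma$ and $\gamma>1$. We know of no algorithm that refutes Hypothesis \ref{hyp}.

Chung \cite{Chung} proved that LCP is NP-complete. The direct encoding of a formula with $m$ clauses has order $n+m$. Coxson \cite{Coxson} proved that P-matrix recognition is co-NP-complete, and Tseng \cite{Tseng} did the same for P$_0$ and several other classes. Recently Ma, V\'egh and Vladu \cite{MVV} proved co-NP-hardness for every class between P and P$_0$. These reductions were not designed to preserve the order, and they do not determine the base of the exponential. Theorem \ref{thm:P}, applied to 3-CNF formulas padded with unused variables, also shows that the hardness result of \cite{MVV} holds with a single negative eigenvalue. The entries of our matrices have polynomially many bits; we make no claim about matrices with small entries.

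The difficulty in the proofs is that a complementary pair can switch only one real number on or off, while a variable may occur in nearly $n$ constraints. We send all these constraints through the same pair at different orders of magnitude. They interfere, but the total interference can be described by $o(n)$ bits, which become new variables (Sections 2 and 3). This suffices for LCP (Section 4). The P-property offers no way to impose an equation directly. We therefore run the construction together with its dual in a skew-symmetric matrix, and perturb this matrix so that it loses the P-property exactly when the equation can be satisfied (Section 5).

We write $e_j$ for a unit vector and $e$ for the all-ones vector. For an index set $S$, its complement is $\bar S$, the space of vectors supported on $S$ is $\R^S$, and $y_S$ is the vector $y$ with its entries outside $S$ set to zero.

\section{Systems of 0-1 constraints in normal form}

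Fix $\gamma\in(1,2)$ and a positive integer $h$ with $(\gamma-1)(1+2/h)<1$. Let $k$ be the least power of $4$ with $k\ge4n^{2\delta}$. The constants in exponents such as $k^{O(1)}$ and $k^{O(h)}$ are absolute, while other implied constants may depend on $\gamma$ and $\delta$. We take $\delta$ so small that
\begin{equation}\label{eq:budget}
k^{O(h)}\,n^{(\gamma-1)(1+2/h)}=O(n/k)
\end{equation}
for the finitely many exponents that arise below. Note that $\log n=O(k)$ and $n/\sqrt k=O(n^{1-\delta})$.

A \emph{network} is an acyclic directed multigraph with a source and a sink, in which every arc is labelled by a variable or by a constant from $\{\pm\frac12,\pm1,\pm2\}$. Its \emph{size} is the number of arcs. Its \emph{value} is the sum, over all source-sink paths, of the product of the labels. Values multiply under series connection and add under parallel connection. So $1-z_i$ is the value of a network of size $3$, and the parity
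\[
z_1\oplus\cdots\oplus z_t=\tfrac12-\tfrac12\prod_{i=1}^t(1-2z_i)
\]
is the value of a \emph{parity network} of size $3t+2$ with one arc for each variable.

A network is \emph{nonnegative} if its value is nonnegative whenever its variable arcs are given values in $\{0,1\}$, independently of each other. This property is preserved when a variable arc is replaced by a parity network. A \emph{system} is a list of nonnegative networks, and a \emph{solution} of it is a 0-1 vector at which all their values vanish.

To turn a branching program into a network, we replace the two arcs leaving a node that tests $z_i$ by networks for $z_i$ and $1-z_i$, and take ``reject'' as the sink. This network is nonnegative, and it vanishes exactly at the accepted vectors. Thus a $(\gamma,\delta)$-instance $\Phi$ is a system of at most $n^\gamma$ networks of size at most $k$.

Consider a system with $O(n)$ variables and $O(n^\gamma)$ networks, whose variables are partitioned into \emph{blocks}. A network \emph{uses} a block if it contains a variable of that block. We call the system \emph{normal} if
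\begin{itemize}
\item[(N1)] every network has size $k^{O(1)}$, and for each block it has at most one arc labelled by a variable of that block;
\item[(N2)] every block is used by at most $k^{O(1)}n^{\gamma-1}$ networks.
\end{itemize}

The first step of the next proof is a batch code built from a graph without short cycles, an idea of Rawat, Song, Dimakis and G\'al \cite{RSDG}.

\begin{lemma}\label{lem:normal}
From $\Phi$ one can compute in polynomial time a normal system $\Psi$ with $n+O(n/k)$ variables and blocks of size one, such that projection onto the first $n$ coordinates is a bijection from the solutions of $\Psi$ to the vectors satisfying $\Phi$. If $\Phi$ consists of clauses, we can also require that the indices of the variables increase along every path of every network.
\end{lemma}

\begin{proof}
\emph{Step 1: removing repeated variables from a network.}
Take as points the pairs $(i,v)$ with $1\le i\le k^2$ and $v\in(\Z/k^4\Z)^2$. For $1\le j\le k$ put $a_j=(j,j^2)$, and call the sets
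\[
\{(i,\,v+ia_j):1\le i\le k^2\}
\]
lines of slope $a_j$. There are $k^{10}$ points and $k^9$ lines, and each point lies on $k$ lines.

If two lines share two points, then $(i-i')(j-j')\equiv0 \pmod{k^4}$ with $i\ne i'$. So $j=j'$ and the lines coincide. There are also no triangles. Indeed, the corners of a triangle would have first coordinates $i_1<i_2<i_3$, and the slopes of its sides would satisfy
\[
(i_2-i_1)a_j+(i_3-i_2)a_{j'}\equiv(i_3-i_1)a_{j''}\pmod{k^4}.
\]
All coordinates on both sides lie strictly between $0$ and $k^4$, so this is an equation in $\Z^2$. Strict convexity of the parabola gives $j=j'=j''$, and the three sides coincide.

It follows that, for a point $u$ and a line $\Lambda'$, at most one line $\Lambda$ through $u$ has $(\Lambda\setminus\{u\})\cap\Lambda'\ne\emptyset$. If $u\in\Lambda'$, the only such line is $\Lambda'$. If $u\notin\Lambda'$, two such lines would form a triangle with $\Lambda'$.

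Assign the variables to distinct points in $\lceil n/k^{10}\rceil$ disjoint copies of this configuration. Unassigned points are omitted from the parities below. For each line $\Lambda$, introduce a variable $z_\Lambda$ and add the parity network for $z_\Lambda\oplus\bigoplus_{v\in\Lambda}z_v$ to the system. There are at most $n/k+k^9=O(n/k)$ lines. The new constraints determine the $z_\Lambda$, and they imply
\begin{equation}\label{eq:repair}
z_u=z_\Lambda\oplus\bigoplus_{v\in\Lambda\setminus\{u\}}z_v\qquad(u\in\Lambda).
\end{equation}
Now go through the variable arcs of an original network one at a time. For an arc labelled $z_u$, choose a line $\Lambda$ through $u$ such that $\Lambda\setminus\{u\}$ misses all lines chosen earlier for this network. This is possible, since there are fewer than $k$ earlier lines and each excludes at most one candidate. In particular, $\Lambda$ differs from the earlier lines. Replace the arc by the parity network for the right-hand side of (\ref{eq:repair}). The resulting network has size $O(k^3)$, and no variable occurs twice in it.

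\emph{Step 2: limiting the number of occurrences.}
There are now $O(k^3n^\gamma)$ variable arcs. Let $\Delta=\lceil k^4n^{\gamma-1}\rceil$. Split the occurrences of each variable into as few groups of size at most $\Delta$ as possible. Give each group except the first a new copy of the variable, and add the parity network for $z\oplus z'$ for consecutive copies $z,z'$. This adds $O(n/k)$ variables, each determined by the old ones. Every variable now occurs in at most $\Delta+2$ networks, so the system is normal.

In a clause we may assume that no variable is repeated. If $\Phi$ consists of clauses, we therefore skip Step 1. The variables of each network then lie in a single series connection of one-variable factors, which we arrange in increasing order.
\end{proof}

For P-matrices we need larger blocks, each containing a prescribed number of ones. Given an integer $r_B$ for each block $B$, we call a set $S$ of variables, and its incidence vector, \emph{balanced} if $|S\cap B|=r_B$ for all $B$. As in Knuth's balanced codes \cite{Knuth}, we achieve balance by adding a mask that has a short description.

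\begin{lemma}\label{lem:balanced}
From $\Phi$ one can compute in polynomial time a normal system $\Psi'$ with $n+O(n/\sqrt k)$ variables and blocks of size at most $2k$, and integers $0\le r_B\le|B|$, such that $\Psi'$ has a balanced solution if $\Phi$ is satisfiable and has no solution otherwise.
\end{lemma}

\begin{proof}
In $\Psi$, each variable shares a network with at most $\Gamma=k^{O(1)}n^{\gamma-1}$ others. As long as $k(\Gamma+1)$ variables are ungrouped, we can greedily form a group of $k$ of them, no two of which share a network. By (\ref{eq:budget}), $O(n/k)$ variables are left over.

Index the variables $z_a$ of a group by $a\in\{0,1\}^{\log_2k}$. Replace them by $k$ variables $\hat z_a$, by $\log_2k$ variables $\sigma_j$ and by $\sqrt k$ slack variables, which occur in no network. Replace each arc labelled $z_a$ by the parity network for
\[
\hat z_a\oplus\bigoplus_{j:\,a_j=1}\sigma_j .
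\]
The $\hat z_a$ and the slack variables form a block $B$, with $r_B=(k+\sqrt k)/2$. Each $\sigma_j$, and each leftover variable, forms a block with one further slack variable, with $r_B=1$. A network of $\Psi$ contains at most one variable of each group, so (N1) holds. Condition (N2) and the bound on the number of variables are clear.

Every solution of $\Psi'$ gives a solution of $\Psi$. Conversely, let $z$ solve $\Psi$. In each group, Parseval's identity gives
\[
\sum_\sigma\Big(\sum_a(-1)^{z_a+a^T\sigma}\Big)^2=k^2 .
\]
So for one of the $k$ vectors $\sigma$, the corresponding vector $\hat z$ has between $(k-\sqrt k)/2$ and $(k+\sqrt k)/2$ ones. The slack variables can then be set so that all blocks are balanced.
\end{proof}

\section{A formulation with a single equation}

We need weights for which certain sums arise only in the trivial way. The construction is that of Behrend \cite{Behrend}; see \cite{ABHS} for its use in reductions to Subset Sum.

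\begin{lemma}\label{lem:weights}
Given positive integers $C$ and $R$, one can compute, in time polynomial in $C$ and $R$, a positive integer $V=O(R^{h+1}C^{1+2/h})$ and integers $w_1,\ldots,w_C\in[V,2V)$ such that
\[
w_{\chi_1}+\cdots+w_{\chi_t}=Rw_\chi\quad\mbox{implies}\quad t=R\ \mbox{ and }\ \chi_1=\cdots=\chi_t=\chi .
\]
\end{lemma}

\begin{proof}
Let $u=\lceil C^{1/h}\rceil$ and choose distinct vectors $v_1,\ldots,v_C\in\{0,\ldots,u-1\}^h$. Define $w_\chi$ by its mixed radix digits, starting from the least significant: the $h$ entries of $v_\chi$, each with radix $Ru$; then $\|v_\chi\|^2$, with radix $Rhu^2$; then a leading digit $1$. The leading digit has place value $V=(Ru)^hRhu^2$.

No carry occurs in a sum of at most $R$ such numbers. In particular $Rw_\chi<(R+1)V$, so $t\le R$. Comparing digits gives $t=R$, $\sum_jv_{\chi_j}=Rv_\chi$ and $\sum_j\|v_{\chi_j}\|^2=R\|v_\chi\|^2$. Hence $\sum_j\|v_{\chi_j}-v_\chi\|^2=0$.
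\end{proof}

Let $Q=(2k)!$. For a normal system with $N$ variables, we say that an $N\times N$ matrix $T$ \emph{represents} $z\in\{0,1\}^N$ if $T$ is block diagonal with respect to the blocks, its diagonal is $z$, and its entries are integer multiples of $1/Q$ of absolute value at most $Q$. The simplest example is $\diag(z)$. Given a matrix $A$, vectors $b,c$ and a scalar $d$, all polynomial in a parameter $\tau$ and with $A(0)=0$, we put
\begin{equation}\label{eq:f}
f(T)=d+c^T(I-TA)^{-1}Tb=d+\sum_{t\ge0}c^T(TA)^tTb .
\end{equation}
This is a power series in $\tau$ which converges near $0$.

In the next lemma the unwanted cross terms are not cancelled; their total is guessed. Williams \cite{Williams} used a device of this kind to reduce the dimension in the orthogonal vectors problem.

\begin{lemma}\label{lem:equation}
Let a normal system with $N$ variables be given, together with vectors $b^0,c^0\in\Z^N$ whose entries have $k^{O(1)}$ bits. One can compute in polynomial time positive integers $D,N'=O(n/k)$ and rational polynomial data $A,b,c,d$ and $g=(g_1,\ldots,g_{N'})$, of degree less than $D$, with the following properties.
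\begin{itemize}
\item[(i)] $A(0)=0$, $b(0)=b^0$, $c(0)=c^0$, and $g_j(0)\ne0$ for all $j$.
\item[(ii)] Let $T$ represent $z$. The congruence
\begin{equation}\label{eq:cong}
f(T)+g^Tz'\equiv0\pmod{\tau^D}
\end{equation}
has exactly one solution $z'\in\{0,1\}^{N'}$ if $z$ solves the system, and none otherwise.
\item[(iii)] If the indices of the variables increase along every path of every network, then $A$ is strictly lower triangular.
\end{itemize}
\end{lemma}

\begin{proof}
By (N1) and (N2), we can greedily colour the networks with $C=k^{O(1)}n^{\gamma-1}$ colours so that distinct networks of the same colour use no common block. Let $R=k^{O(1)}$ exceed the size of every network. Take $V$ and $w_1,\ldots,w_C$ from Lemma \ref{lem:weights}, and put $D=2RV$.

Let $\pi$ be a network of colour $\chi$. Delete the nodes that lie on no source-sink path, and discard $\pi$ if there is no such path. Number the remaining nodes in topological order by integers in $[0,R-1]$, starting with $0$ at the source. For a variable $z_i$ of $\pi$, let $i^-$ and $i^+$ be the numbers of the tail and the head of its arc. Thus $1\le i^+\le R-1$. For nodes $u$ and $v$, let $G(u,v)$ be the sum of the label products over all paths from $u$ to $v$ that have only constant arcs, with $G(u,u)=1$. For variables $z_i,z_j$ of $\pi$, define
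\begin{align*}
b^\pi_i&=G(\mbox{source},i^-)\,\tau^{w_\chi i^+}, &
A^\pi_{ji}&=G(i^+,j^-)\,\tau^{w_\chi(j^+-i^+)},\\
c^\pi_i&=G(i^+,\mbox{sink})\,\tau^{w_\chi(R-i^+)}, &
d^\pi&=G(\mbox{source},\mbox{sink})\,\tau^{w_\chi R}.
\end{align*}
All other entries are zero. We call the nonzero entries \emph{links} of colour $\chi$. The exponent of a link is $w_\chi$ times a positive integer, which we call its \emph{length}. Put
\[
A=\sum_\pi A^\pi,\qquad b=b^0+\sum_\pi b^\pi,\qquad c=c^0+\sum_\pi c^\pi,
\]
and, for the moment, $d=\sum_\pi d^\pi$. Property (iii) and the first three claims of (i) hold. Let $T$ represent $z$, and write $f(T)=\sum_a f_a\tau^a$.

\emph{We claim that $f_{Rw_\chi}$ is the sum of the values at $z$ of the networks of colour $\chi$.} Expand (\ref{eq:f}) into products of links and entries of $T$, $b^0$ and $c^0$. Consider a nonzero product with exponent $Rw_\chi$. By Lemma \ref{lem:weights}, all its links have colour $\chi$, and their lengths sum to $R$.

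Two consecutive links are joined by an entry $T_{i'i}\ne0$, where the first link ends at $i$ and the second starts at $i'$. So $i$ and $i'$ lie in the same block. By the choice of the colouring, the two links belong to the same network. By (N1), $i=i'$, and the joining entry is $z_i$.

Hence all links come from one network $\pi$, and the sum of their lengths telescopes. If the product began with an entry of $b^0$, this sum would start from some $i^+\ge1$ instead of $0$. If it ended with an entry of $c^0$, the sum would stop at some $i^+\le R-1$ instead of $R$. Either would make the sum less than $R$. So the products with exponent $Rw_\chi$ are exactly
\[
d^\pi\qquad\mbox{and}\qquad c^\pi_{i_t}z_{i_t}A^\pi_{i_ti_{t-1}}\cdots A^\pi_{i_2i_1}z_{i_1}b^\pi_{i_1}\quad(t\ge1),
\]
where $\pi$ has colour $\chi$. Cutting each source-sink path of $\pi$ at its variable arcs shows that their coefficients sum to the value of $\pi$. This proves the claim.

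Let $E=\{Rw_1,\ldots,Rw_C\}\subseteq\{1,\ldots,D-1\}$. Since the networks are nonnegative, $z$ is a solution iff $f_a=0$ for all $a\in E$.

Next, we bound the other coefficients. The matrix $A$ is divisible by $\tau^V$, so only the terms with $t<2R$ in (\ref{eq:f}) matter modulo $\tau^D$. Each $G(u,v)$ is an integer multiple of $2^{-R}$ of absolute value at most $4^R$. With $Q_1=(2^RQ)^{2R+1}$, it follows that $Q_1f_a$ is an integer with $O(k^{O(1)})$ bits for all $a<D$, uniformly in $T$. We can therefore compute $H=O(k^{O(1)})$ such that
\[
|Q_1f_a|<2^{H-1}\quad(a<D)\qquad\mbox{and}\qquad Q_1D(H+1)<2^{H-1}.
\]
For $a\in\{0,\ldots,D-1\}\setminus E$ and $0\le j\le H$, introduce a variable $z'_{a,j}$ with coefficient
\[
g_{0,j}=2^j/Q_1,\qquad g_{a,j}=1+2^j\tau^a/Q_1\quad(a>0).
\]
Then $g_{a,j}(0)\ne0$. For each such $a$, subtract $2^H\tau^a/Q_1$ from $d$, keeping the notation $f_a$ for the old coefficients.

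Now compare coefficients in (\ref{eq:cong}). For $a\in E$ the condition is $f_a=0$. For $a\notin E$, $a>0$, it is
\[
\sum_j2^jz'_{a,j}=2^H-Q_1f_a ,
\]
which has exactly one binary solution. For $a=0$ it is
\[
\sum_j2^jz'_{0,j}=2^H-Q_1f_0-Q_1\sum_{a>0,\,j}z'_{a,j},
\]
which again has exactly one binary solution, by the choice of $H$. This proves (ii). Finally, $D$ and $N'$ are at most $D(H+1)$, which is $O(n/k)$ by (\ref{eq:budget}).
\end{proof}

In the next two sections we set
\begin{equation}\label{eq:scales}
\tau=\eps^4,\qquad \rho=\eps^{4D-1},\qquad \kappa=\eps^{4D}.
\end{equation}
We argue with $\eps\to0^+$ and everything else fixed, and at the end we substitute a number for $\eps$. The following observation justifies this. If the coefficients of an integer polynomial have absolute values summing to at most $U\ge1$, then its sign is constant on $(0,1/(2U)]$, because its lowest nonzero term dominates there. Every quantity whose sign we need is a ratio of determinants of matrices that are polynomial in $\eps$, with order, degree and coefficient length uniformly bounded by a polynomial in $n$. After clearing denominators, the observation applies to these determinants with $U=2^{\mathrm{poly}(n)}$. So we can compute a rational $\eps_0=2^{-\mathrm{poly}(n)}$ such that all these signs are constant on $(0,\eps_0]$.

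\section{The single equation applied to LCP}

We use a slightly deformed cube, in the manner of Klee and Minty \cite{KM}. Its vertices are the complementary solutions, and an affine function takes the values (\ref{eq:f}) at them.

\begin{proof}[Proof of Theorem \ref{thm:LCP}]
Apply Lemma \ref{lem:equation} to the system $\Psi$ of Lemma \ref{lem:normal}, with $b^0=e$ and $c^0=0$. Append the variables $z'$ to $z$, extending $A$ by zeros, $b$ by ones and $c$ by $g$. Let $N=n+O(n/k)$ now denote the total number of variables, and write $Z=\diag(z)$. By the two lemmas, projection onto the first $n$ coordinates is a bijection from
\[
X=\{z\in\{0,1\}^N: f(Z)\equiv0 \pmod{\tau^D}\}
\]
to the vectors satisfying $\Phi$.

Let $\nu\in\{0,\kappa\}$, and let $J$ be the shift matrix, $Jx=(x_2,\ldots,x_N,0)^T$. Consider
\begin{equation}\label{eq:cube}
x+s=b+Ax+\nu J(x-s),\qquad x,s\ge0,\qquad x^Ts=0 .
\end{equation}
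Every solution has the form $x=Zv$, $s=(I-Z)v$ for some $z\in\{0,1\}^N$, where
\[
v=b+\big(AZ+\nu J(2Z-I)\big)v .
\]
Decreasing $\eps_0$ if necessary, we have $\|A\|_\infty+\nu\le\frac14$ and $\|b-e\|_\infty\le\frac14$. Then the last equation has a unique solution for each $z$, and its entries lie in $[\frac13,\frac53]$. So (\ref{eq:cube}) has exactly one solution for each $z$, and in it $x_i>0$ iff $z_i=1$. At this solution,
\[
\varphi:=d+c^Tx=f(Z)+O(\kappa).
\]
If $z\in X$, then $\varphi=O(\eps^{4D})$. Otherwise $|\varphi|$ is at least a positive multiple of $\eps^{4D-4}$ for small $\eps$. By Cramer's rule, $\rho\pm\varphi$ are ratios of determinants of the kind described after (\ref{eq:scales}). Hence, at $\eps=\eps_0$,
\begin{equation}\label{eq:window}
|\varphi|<\rho\ \mbox{ if } z\in X,\qquad |\varphi|>\rho\ \mbox{ if } z\notin X .
\end{equation}
From now on $\eps=\eps_0$.

For the first assertion take $\nu=0$. The equations
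\[
s=(A-I)x+b,\qquad s_{N+1}=\rho-d-c^Tx,\qquad s_{N+2}=\rho+d+c^Tx
\]
define an LCP of order $N+2$ whose last two columns are zero. By (\ref{eq:window}), every solution has $z\in X$ and $s_{N+1},s_{N+2}>0$, so that $x_{N+1}=x_{N+2}=0$. Every $z\in X$ gives exactly one solution.

Now let $\Phi$ consist of clauses, so that $A$ is strictly lower triangular, and take $\nu=\kappa$. We use the indices $0,1,\ldots,N+3$ and continue to write $x=(x_1,\ldots,x_N)^T$. Put $s_i=x_i-\theta_i$ for $1\le i\le N+3$, where
\begin{gather*}
\theta_1=x_0-2,\qquad
\theta_{i+1}=\big(x_i+s_i-b_i-(Ax)_i\big)/\nu\quad(1\le i\le N),\\
\theta_{N+2}=d+c^Tx-\rho,\qquad \theta_{N+3}=-d-c^Tx-\rho ,
\end{gather*}
and put
\[
s_0=-(x_{N+1}+s_{N+1}+x_{N+2}+x_{N+3}).
\]
By induction, $\theta_i$ is an affine function of $x_0,\ldots,x_{i-1}$ with coefficients of polynomial length. So these equations define an LCP whose matrix $M$, with row and column $0$ deleted, is lower triangular with unit diagonal.

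In any solution, $s_0\ge0$ forces $x_{N+1}=s_{N+1}=x_{N+2}=x_{N+3}=0$. The remaining conditions then give (\ref{eq:cube}) and $|\varphi|\le\rho$. Conversely, a solution of (\ref{eq:cube}) with $|\varphi|\le\rho$ extends uniquely to a solution of the LCP, with $x_0=x_1-s_1+2>0$ and $s_0=0$. By (\ref{eq:window}), the solutions again correspond bijectively to $X$.

Finally, replace $(M,q)$ by $(\Omega M\Omega^{-1},\Omega q)$, where $\Omega=\diag(1,\omega,\ldots,\omega^{N+3})$ and $\omega>0$. This rescales the solutions and preserves their supports. It multiplies $M_{ij}$ by $\omega^{i-j}$. For a small $\omega$ of polynomial length, $M+M^T$ with row and column $0$ deleted is therefore positive definite, so $M+M^T$ has at most one negative eigenvalue. Moving the index $0$ to the last position completes the proof.
\end{proof}

\section{The single equation and its dual applied to P-matrices}

We now replace $\diag(z)$ by oblique projections. Identify a block $B$ with $\{1,\ldots,t\}$, where $t\le2k$, and let $r=r_B$. Define
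\[
W_B=\Big\{y\in\R^B:\ \sum_{i=1}^t y_iP(i)=0\ \mbox{ for all polynomials $P$ of degree less than $r$}\Big\}.
\]
Its orthogonal complement $W_B^\perp$ in $\R^B$ consists of the vectors of values of these polynomials. Let $W=\bigoplus_BW_B$. We say that vectors $b^0,c^0$ are \emph{in general position} if, in each block $B$,
\begin{itemize}
\item[(G1)] every vector of $b^0_B+W_B$ has at least $r_B$ nonzero entries;
\item[(G2)] every vector of $c^0_B+W_B^\perp$ has at least $|B|-r_B$ nonzero entries.
\end{itemize}

\begin{lemma}\label{lem:proj}
\begin{itemize}
\item[(i)] If $S$ is balanced, then $\R^S$ and $W$ are complementary subspaces, and the projection $T_S$ onto $\R^S$ along $W$ represents the incidence vector of $S$.
\item[(ii)] The vectors given in each block by $b^0_i=(-1)^{i-1}\binom ti$ and $c^0_i=i^r$ are in general position.
\end{itemize}
\end{lemma}

\begin{proof}
It suffices to consider one block.

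(i) Lagrange interpolation on the $r$ points of $S$ shows that the subspaces are complementary and that
\[
(T_S)_{ia}=\prod_{j\in S\setminus\{i\}}\frac{a-j}{i-j}\quad(i\in S),\qquad (T_S)_{ia}=0\quad(i\notin S).
\]
The diagonal is the incidence vector of $S$. The denominator divides $(i-1)!\,(t-i)!$, which divides $Q$. The numerator has absolute value at most $(a-1)!\,(t-a)!\le Q$.

(ii) The $t$-th finite difference of a polynomial of degree less than $t$ vanishes. So every $y\in b^0+W_B$ satisfies $\sum_iy_iP(i)=P(0)$ whenever $\deg P<r$. If $y$ had fewer than $r$ nonzero entries, then $P(\xi)=\prod_{i:\,y_i\ne0}(\xi-i)$ would violate this. A vector of $c^0+W_B^\perp$ lists the values of a monic polynomial of degree $r$, so it has at most $r$ zero entries.
\end{proof}

The next lemma is the main step. Its model is the matrix
\[
\begin{pmatrix}\kappa&-f-\rho\\ f-\rho&\kappa\end{pmatrix},
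\]
with determinant $\kappa^2+f^2-\rho^2$. For $0<\kappa<\rho$, it fails to be a P-matrix exactly when $|f|\le\sqrt{\rho^2-\kappa^2}$. The two copies of $f$ will come from a primal and a dual system which share the same indices.

\begin{lemma}\label{lem:skew}
Let $N$ indices be partitioned into blocks as above. Let $A,b,c,d$ be rational polynomial data such that $A(0)=0$ and $b(0),c(0)$ are in general position, and let $D\ge1$. Suppose that $N$, $D$, the degrees and the coefficient lengths are polynomially bounded in $n$. Then one can compute in polynomial time a rational matrix $M$ of order $N+2$ such that $M+M^T$ has exactly one negative eigenvalue and
\begin{itemize}
\item[(i)] if $f(T_S)\not\equiv0\pmod{\tau^D}$ for every balanced $S$, then $M$ is a P-matrix;
\item[(ii)] otherwise, $M$ has a negative principal minor.
\end{itemize}
\end{lemma}

\begin{proof}
We use the parameters (\ref{eq:scales}). In this proof, $O(\cdot)$ refers to $\eps\to0^+$. Let $\mathcal L$ be the linear space of tuples $(y,\lambda,\varphi;u,\mu,\psi)$, with $y,u\in\R^N$, that satisfy
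\begin{align}
&y-Ay-\lambda b\in W, &&\varphi=\lambda d+c^Ty,\label{eq:primal}\\
&u=p-A^Tp-\mu c, &&\psi=\mu d+b^Tp,\qquad\mbox{for some } p\in W^\perp.\label{eq:dual}
\end{align}
On $\mathcal L$ we have
\begin{equation}\label{eq:duality}
y^Tu=p^T(y-Ay)-\mu c^Ty=\lambda\,p^Tb-\mu c^Ty=\lambda\psi-\mu\varphi .
\end{equation}

Let $S$ be balanced and $T=T_S$. Then $T^T$ is the projection onto $W^\perp$ along $\R^{\bar S}$. Applying $T$ to the first condition of (\ref{eq:primal}), and $T^T$ to that of (\ref{eq:dual}), we obtain for small $\eps\ge0$
\begin{equation}\label{eq:param}
y=(I-TA)^{-1}\big(\lambda Tb+(I-T)y_{\bar S}\big),\qquad
p=(I-T^TA^T)^{-1}T^T(\mu c+u_S).
\end{equation}
Conversely, for arbitrary $(y_{\bar S},\lambda,u_S,\mu)$, these formulas give an element of $\mathcal L$ with the prescribed entries. So $(y_{\bar S},\lambda,u_S,\mu)$ is a system of coordinates on $\mathcal L$. Since $T(I-AT)^{-1}=(I-TA)^{-1}T$, we also get
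\begin{equation}\label{eq:outputs}
\varphi=\lambda f(T_S)+O(\|y_{\bar S}\|),\qquad \psi=\mu f(T_S)+O(\|u_S\|).
\end{equation}

Fix one balanced set $S_0$. Collect its coordinates in a vector $x\in\R^{N+2}$, and define a matrix $K$ by the following table.
\[
\begin{array}{c|cccc}
 & i\in S_0 & i\in\bar S_0 & i=N+1 & i=N+2\\ \hline
x_i & u_i & y_i & \lambda & \mu\\
(Kx)_i & y_i & u_i & -\psi & \varphi
\end{array}
\]
By (\ref{eq:duality}), $x^TKx=0$ for all $x$, so $K$ is skew-symmetric. Put
\[
M=K+\kappa I-\rho\,(e_{N+1}e_{N+2}^T+e_{N+2}e_{N+1}^T).
\]
The eigenvalues of $M+M^T$ are $2\kappa$ (with multiplicity $N$), $2(\kappa+\rho)$ and $2(\kappa-\rho)$. Exactly one of them is negative for $0<\eps<1$.

By (\ref{eq:param}), the entries of $K$ are rational functions of $\eps$ with common denominator $\det(I-T_{S_0}A)=1+O(\eps^4)$. Their degrees and coefficient lengths are polynomially bounded. So we can compute $\eps_0$ such that every principal minor of $M$ has constant sign on $(0,\eps_0]$. Our output is $M$ at $\eps=\eps_0$, and it remains to prove (i) and (ii) for small $\eps$.

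\medskip
(i) Suppose that $M$ is not a P-matrix for small $\eps$. By the Fiedler--Pt\'ak characterization \cite[Theorem 3.3.4]{CPS}, there is a unit vector $x$, depending on $\eps$, with $x_i(Mx)_i\le0$ for all $i$. Summing these inequalities gives
\[
-\rho\le x^TMx=\kappa-2\rho\lambda\mu\le0 .
\]
Hence $\lambda\mu\ge\eps/2$, and so $|\lambda|,|\mu|\ge\eps/2$. Moreover, each term $x_i(Mx)_i$ lies in $[-\rho,0]$, so $|x_i(Kx)_i|\le3\rho$. In particular,
\begin{equation}\label{eq:near}
|y_iu_i|\le3\rho\quad(1\le i\le N),\qquad |\varphi|\le6\rho/\eps .
\end{equation}

By (\ref{eq:param}) for $S_0$, the vectors $y$ and $p$ are $O(1)$. Also $A$, $b-b(0)$ and $c-c(0)$ are $O(\eps^4)$. Thus (\ref{eq:primal}) and (\ref{eq:dual}) show that $y/\lambda$ is within $O(\eps^3)$ of $b(0)+W$, and that $-u/\mu$ is within $O(\eps^3)$ of $c(0)+W^\perp$.

By (G1), the affine space $b(0)_B+W_B$ is disjoint from every coordinate subspace of dimension less than $r_B$, and so it has positive distance from each of them. Condition (G2) gives the analogous statement for $c(0)_B+W_B^\perp$. Therefore there is a constant $\sigma>0$ such that, for small $\eps$, every block $B$ has
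\[
\mbox{at least $r_B$ indices with $|y_i|\ge\sigma\eps$,\quad and at least $|B|-r_B$ indices with $|u_i|\ge\sigma\eps$.}
\]
Since $3\rho<\sigma^2\eps^2$ for small $\eps$, these two sets of indices are disjoint by (\ref{eq:near}). So they partition $B$, and $S=\{i:|y_i|\ge\sigma\eps\}$ is balanced. For $i\notin S$ we have $|u_i|\ge\sigma\eps$, and hence $y_i=O(\rho/\eps)$. Now (\ref{eq:outputs}) and (\ref{eq:near}) give $\lambda f(T_S)=O(\rho/\eps)$, so
\[
f(T_S)=O(\rho/\eps^2)=O(\eps^{4D-3}).
\]
There are finitely many balanced sets, so one of them satisfies this estimate along a sequence $\eps\to0^+$. As $f(T_S)$ is a convergent power series in $\tau=\eps^4$, its coefficients of $\tau^0,\ldots,\tau^{D-1}$ all vanish. This proves (i).

\medskip
(ii) Let $S$ be balanced with $f(T_S)=O(\kappa)$. Take the element of $\mathcal L$ with $\lambda=\mu=1$, $y_{\bar S}=0$ and $u_S=0$, and let $x^0=O(1)$ be its coordinate vector. By (\ref{eq:outputs}), $\varphi=\psi=O(\kappa)$. Let $J$ be the symmetric difference of $S$ and $S_0$. The table shows that
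\[
(Kx^0)_i=0\quad(i\in J),\qquad x^0_i=0\quad(i\in\{1,\ldots,N\}\setminus J).
\]
The principal submatrix $K_{JJ}$ is nonsingular at $\eps=0$. Indeed, a vector in its kernel, extended by zeros, gives an element of $\mathcal L$ whose coordinates $(y_{\bar S},\lambda,u_S,\mu)$ all vanish, and so it is zero. Hence there is a vector $\xi=O(\kappa)$, supported on $J$, such that
\[
(K\xi)_i+2\kappa\xi_i=-2\kappa x^0_i\qquad(i\in J).
\]
(If $J$ is empty, take $\xi=0$.) Let $x=x^0+\xi$. For $i\in J$ we have $(Mx)_i=-\kappa x_i$. For $i\in\{N+1,N+2\}$ we have $x_i=1$ and $(Mx)_i=-\rho+O(\kappa)<0$. All other entries of $x$ are zero.

Thus $x_i(Mx)_i<0$ for every $i$ in the support $U$ of $x$. Equivalently, the restriction of $x$ to $U$ lies in the kernel of $M_{UU}+\Theta$ for a positive diagonal matrix $\Theta$. So
\[
0=\det(M_{UU}+\Theta)=\sum_{U'\subseteq U}\det(M_{U'U'})\prod_{i\in U\setminus U'}\Theta_{ii}.
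\]
The term with $U'=\emptyset$ is positive. Therefore some principal minor is negative.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:P}]
Apply Lemma \ref{lem:equation} to the system $\Psi'$ of Lemma \ref{lem:balanced}, with the vectors $b^0,c^0$ of Lemma \ref{lem:proj}(ii). For each variable $z'_j$, add a block $B$ with two indices and $r_B=1$. On this block, extend $A$ by zeros, $b$ by $(1,0)$ and $c$ by $(g_j,0)$.

Here $W_B=\{y:y_1+y_2=0\}$. So (G1) holds, and (G2) holds because $g_j(0)\ne0$. The new block contributes $g_j$ to $f(T_S)$ if $S$ contains its first index, and $0$ if $S$ contains its second. Thus, for the extended data, $f(T_S)$ is the left-hand side of (\ref{eq:cong}), where $z'$ records the choices in the new blocks.

By Lemmas \ref{lem:proj}(i) and \ref{lem:equation}(ii), some balanced $S$ has $f(T_S)\equiv0\pmod{\tau^D}$ iff $\Psi'$ has a balanced solution. By Lemma \ref{lem:balanced}, this happens iff $\Phi$ is satisfiable. Lemma \ref{lem:skew} now gives the required matrix. Its order is $n+O(n/\sqrt k)=n+O(n^{1-\delta})$.
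\end{proof}

\section{General CNF formulas, SCRMs and a limit on the number of constraints}

To pass to clauses of arbitrary width, we use Schuler's width reduction \cite{Schuler}.

\begin{proof}[Proof of Corollary \ref{cor:main}]
We may assume $\gamma>1$. Take $\delta$ as in the two theorems, and let $w=\lfloor n^\delta\rfloor$. Consider a formula with $m\le n^\gamma$ clauses, none of which repeats a variable. If some clause has more than $w$ literals, choose $w$ of them and branch. In the first branch, replace the clause by the disjunction of these literals. In the second, set them all false and simplify. The formula is satisfiable iff one of the two branches is.

A path of the resulting tree has at most $m$ steps of the first kind and at most $n/w$ steps of the second. So there are at most $(m+n+1)^{n/w}=2^{o(n)}$ leaves. Each leaf, regarded as a formula in the original $n$ variables, is a $(\gamma,\delta)$-instance consisting of clauses. We apply Theorem \ref{thm:P} in case (a), or Theorem \ref{thm:LCP} in case (b), and run the assumed algorithm. This takes time $2^{\beta n+o(n)}$ per leaf.
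\end{proof}

Let $F$ be the feasible region of the Pardalos--Rosen formulation of an LCP, as in \cite[Section 3]{KT}:
\[
F=\{(\alpha,x,z):\ 0\le Mx+q\alpha\le e-z,\ \ 0\le x\le z,\ \ 0\le\alpha\le1,\ \ z\in\{0,1\}^\ell\}.
\]
The LCP is solvable iff the maximum of $\alpha$ over the convex hull of $F$ is positive. Balas' description of the convex hull of a union of $2^\ell$ polytopes gives this maximum in time $2^\ell L^{O(1)}$. By Corollary \ref{cor:main}, under Hypothesis \ref{hyp} no method finds it in total time $2^{\beta\ell}L^{O(1)}$ with $\beta<1$. This applies to every SCRM, whatever formulation, relaxation and number of iterations it uses.

Finally, some restriction on $\gamma$ is necessary in Theorem \ref{thm:LCP}. The argument counts sign patterns, as was done for the orientations arising from LCPs in \cite{FGKS}.

\begin{proposition}\label{prop:limit}
For $\gamma>3$, the bijection of Theorem \ref{thm:LCP} cannot always be achieved in order $O(n)$, even with real data and for clauses of width four.
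\end{proposition}

\begin{proof}
The signs of the $\ell\times\ell$ minors of $(M,\,-I,\,q)$ determine the sign vectors of its kernel, and hence the supports of all solutions of the LCP. These minors are at most $2^{2\ell+1}$ polynomials of degree at most $\ell$ in $\ell^2+\ell$ variables. Any $s$ polynomials of degree at most $t$ in $v\le s$ variables have at most $(O(st/v))^v$ sign patterns \cite{Warren,PollackRoy}. So LCPs of order $O(n)$ describe at most $2^{O(n^3)}$ subsets of $\{0,1\}^n$.

On the other hand, fix $m=\min\{\lfloor n^\gamma\rfloor,\binom n4\}$ distinct clauses, each with four positive literals. For each of them, some vector violates that clause and no other. So the $2^m$ subfamilies have distinct solution sets, and $m/n^3\to\infty$.
\end{proof}

Thus the largest exponent for which the bijection of Theorem \ref{thm:LCP} is possible lies between $2$ and $3$. We do not know its value.

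\begin{thebibliography}{99}

\bibitem{ABHS} A. Abboud, K. Bringmann, D. Hermelin and D. Shabtay, SETH-based lower bounds for Subset Sum and bicriteria path, {\it ACM Trans. Algorithms} 18 (2022).

\bibitem{Balas} E. Balas, Disjunctive programming: properties of the convex hull of feasible points, {\it Discrete Appl. Math.} 89 (1998) 3--44.

\bibitem{Behrend} F. A. Behrend, On sets of integers which contain no three terms in arithmetical progression, {\it Proc. Nat. Acad. Sci. USA} 32 (1946) 331--332.

\bibitem{CIP} C. Calabro, R. Impagliazzo and R. Paturi, A duality between clause width and clause density for SAT, {\it Proc. IEEE Conference on Computational Complexity}, 2006.

\bibitem{Chung} S.-J. Chung, NP-completeness of the linear complementarity problem, {\it J. Optim. Theory Appl.} 60 (1989) 393--399.

\bibitem{CPS} R. W. Cottle, J.-S. Pang and R. E. Stone, {\it The Linear Complementarity Problem}, Academic Press, 1992.

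\bibitem{Coxson} G. E. Coxson, The P-matrix problem is co-NP-complete, {\it Math. Programming} 64 (1994) 173--178.

\bibitem{FGKS} J. Foniok, B. G\"artner, L. Klaus and M. Sprecher, Counting unique-sink orientations, arXiv:1012.1573.

\bibitem{IP} R. Impagliazzo and R. Paturi, On the complexity of $k$-SAT, {\it J. Comput. System Sci.} 62 (2001) 367--375.

\bibitem{KM} V. Klee and G. J. Minty, How good is the simplex algorithm?, in {\it Inequalities III}, Academic Press, 1972, 159--175.

\bibitem{Knuth} D. E. Knuth, Efficient balanced codes, {\it IEEE Trans. Inform. Theory} 32 (1986) 51--53.

\bibitem{KT} M. Kojima and L. Tun\c{c}el, Some fundamental properties of successive convex relaxation methods on LCP and related problems, Research Report CORR 99-52, University of Waterloo, 1999; {\it J. Global Optim.} 24 (2002) 333--348.

\bibitem{KPSXZ} M. Kundu, F. Panolan, S. Saurabh, J. Xue and M. Zehavi, After ETH: foundations of subexponential parameterized algorithms, arXiv:2612.03668.

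\bibitem{LS} L. Lov\'asz and A. Schrijver, Cones of matrices and set-functions and 0-1 optimization, {\it SIAM J. Optim.} 1 (1991) 166--190.

\bibitem{MVV} H. Ma, L. A. V\'egh and A. Vladu, Newton steps are faster for linear complementarity problems, arXiv:2611.07815.

\bibitem{PR} P. M. Pardalos and J. B. Rosen, Global optimization approach to the linear complementarity problem, {\it SIAM J. Sci. Statist. Comput.} 9 (1988) 341--353.

\bibitem{PollackRoy} R. Pollack and M.-F. Roy, On the number of cells defined by a set of polynomials, {\it C. R. Acad. Sci. Paris} 316 (1993) 573--577.

\bibitem{RSDG} A. S. Rawat, Z. Song, A. G. Dimakis and A. G\'al, Batch codes through dense graphs without short cycles, {\it IEEE Trans. Inform. Theory} 62 (2016) 1592--1604.

\bibitem{Schuler} R. Schuler, An algorithm for the satisfiability problem of formulas in conjunctive normal form, {\it J. Algorithms} 54 (2005) 40--44.

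\bibitem{TL} M. J. Tsatsomeros and L. Li, A recursive test for P-matrices, {\it BIT} 40 (2000) 410--414.

\bibitem{Tseng} P. Tseng, Co-NP-completeness of some matrix classification problems, {\it Math. Programming} 88 (2000) 183--192.

\bibitem{Warren} H. E. Warren, Lower bounds for approximation by nonlinear manifolds, {\it Trans. Amer. Math. Soc.} 133 (1968) 167--178.

\bibitem{Williams} R. Williams, On the difference between closest, furthest, and orthogonal pairs: nearly-linear vs barely-subquadratic complexity, {\it Proc. ACM-SIAM Symposium on Discrete Algorithms}, 2018.

\end{thebibliography}

\end{document}
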